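# The Number of Components of the Pareto Front in the Multiobjective Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In each iteration, a multiobjective trust region method works with $q$ quadratic model functions on a ball in $\mathbb R^n$. This paper asks how many connected components the Pareto front of this subproblem can have. For two objectives the maximal number is three, in every dimension $n\ge2$. For three objectives it is at least $n/2$. For fixed $q\ge 8$ and growing $n$, its order lies between $n^{(q-4)(q-7)}$ and $n^{(q+1)(q+4)}$. The growth exponent is therefore $q^2+O(q)$, whereas a single scalarization generically has only $O(n^q)$ critical points. The lower bounds for three and more objectives hold even if only one model function is nonconvex. This is the situation in heterogeneous problems with one expensive objective and convex cheap objectives.

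**Key Words:** multiobjective optimization, trust region subproblem, heterogeneous optimization, Pareto front, connected components

**Mathematics subject classifications (MSC 2020):** 90C29, 90C20, 90C26, 14P10

## 1 Introduction

Optimization problems with several objectives are often solved with the help of local models, especially if one objective comes from an expensive simulation. Trust region methods of this type are studied in [3, 14, 19, 22]. In the method of Thomann and Eichfelder [19], the expensive objective is replaced by a quadratic interpolation model and the cheap objectives by quadratic Taylor models. The step is chosen in the image space. Starting from the current function values, the Pascoletti-Serafini scalarization [17] moves towards the local ideal point as far as the models and the trust region permit. Other target points, for example points supplied by the user, lead to other parts of the Pareto front of the models. Strategies for computing several solutions are developed in [14, 20].

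The front of $q$ quadratic functions on a ball is thus the set from which such a method selects its trade-offs. A basic question is into how many pieces this set can break. The answer shows how many points a representation of the front may need in order to miss no piece.

For convex problems the front is connected [15], and for two convex quadratic objectives much more is known [21]. An interpolation model, however, need not be convex. Nonconvex problems can have disconnected fronts, see [7] for a recent application. For polynomial data, semialgebraic arguments give finitely many components, compare [9].

Quantitative results exist for scalar problems and for intersections of quadrics. Martínez [12] proved that a quadratic function has at most one local nonglobal minimizer on a ball. A generic quadratic program with $q$ active quadratic constraints has $2^q\binom nq$ complex critical points [16]. For fixed $q$, such programs can be solved to prescribed accuracy in polynomial time if one constraint is ellipsoidal [4]. A set defined by $q$ quadratic inequalities has $n^{O(q)}$ components [1]. The total Betti number of an intersection of $q$ projective quadrics is $O(n)^{q-1}$ [11], and three quadrics can have an intersection with order $n^2$ components [6]. In all these counts the exponent is linear in the number of functions. Upper bounds for projections of such sets are given in [2]. To our knowledge, the number of components of the Pareto front of the trust region subproblem has not been studied.

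Let $C(n,q)$ be the maximal number of components. We prove
$$C(n,2)=3\quad(n\ge2),\qquad C(n,3)\ge n/2,$$
and, for $q\ge8$ and $n\ge 2q^3$,
$$c_q\,n^{(q-4)(q-7)}\le C(n,q)\le c_q'\,n^{(q+1)(q+4)}$$
with positive constants depending only on $q$. The main result is the last lower bound. It shows that the exponent is quadratic in $q$, and it matches the upper bound in the leading term $q^2$. The exact exponent for an individual $q\ge3$ is not determined.

The bound for two objectives is a short consequence of Martínez's theorem. The general upper bound eliminates the variables by means of the multipliers, an idea used in [8], and then stratifies by orders of vanishing in the manner of Lazard [10]. The lower bound starts from a grid of crossing ridges, which is a familiar example for lower envelopes [18]. The work lies in producing about $q$ families of $n^{q-O(1)}$ ridges with only $q$ quadratic functions, and in preventing the pieces between the ridges from being joined elsewhere on the front.

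Section 2 introduces the problem. Section 3 treats two and three objectives. The general upper bound is proved in section 4 and the lower bound in section 5. Section 6 contains the conclusions.

## 2 Problem statement and basic definitions

A function is called quadratic if it is a polynomial of degree at most two, and a map is called quadratic if its components are. Inequalities between vectors are meant componentwise. The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is the vector of all ones.

After a translation and a scaling, the current iterate is the origin and the trust region is $B=\{x\in\mathbb R^n\mid\|x\|\le1\}$. The subproblem is
$$\min_{x\in B}\ m(x)=(m_1(x),\dots,m_q(x))^\top$$
with a quadratic map $m$. As in [19], we regard $m_1$ as the model of the expensive objective. Taylor expansion and quadratic interpolation reproduce quadratic functions, so every quadratic map can occur as a model.

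**Definition 2.1** *A point $y'$ dominates $y$ if $y'\le y$ and $y'\ne y$. The Pareto front $\mathcal N(m)$ is the set of points of $m(B)$ that are dominated by no point of $m(B)$. By $C(n,q)$ we denote the supremum of the number of connected components of $\mathcal N(m)$ over all quadratic maps $m:\mathbb R^n\to\mathbb R^q$.*

For every $y\in m(B)$ there is some $y'\in\mathcal N(m)$ with $y'\le y$. It is obtained by minimizing $\mathbf 1^\top y'$ over the compact set $\{y'\in m(B)\mid y'\le y\}$.

The trial point in [19] solves
$$\min\{t\in\mathbb R\mid m(x)\le m(0)+t\,r,\ x\in B\}\tag{PS}$$
for a direction $r\ge 0$. If $y\in\mathcal N(m)$ and $y<m(0)$, then for $r=m(0)-y$ the minimal value is $-1$ and every solution satisfies $m(x)=y$. Hence every such point of the front is produced by some direction.

**Remark 2.1** *If new variables $x'$ are introduced and $\|x'\|^2$ is added to every objective, then $\mathcal N(m)$, $m(0)$ and strict convexity are preserved. Repeating an objective gives a homeomorphic front. Thus $C(n,q)$ is nondecreasing in both arguments. The set of efficient points in $B$ is mapped continuously onto $\mathcal N(m)$, so our lower bounds also hold for its number of components.*

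Besides basic facts on the dimension and the components of semialgebraic sets [5], we use two known results.

**Lemma 2.1** (Martínez [12]) *A quadratic function has at most one local minimizer on $B$ that is not a global minimizer.*

**Lemma 2.2** (Milnor [13]) *The common zero set in $\mathbb R^N$ of polynomials of degree at most $k$, where $k\ge1$, has at most $k(2k-1)^{N-1}$ connected components.*

## 3 Two and three objectives

### 3.1 The biobjective case

With two objectives, every gap in the front is caused by a local nonglobal minimizer of one of the models.

**Lemma 3.1** *Let $q=2$, and let $\nu\in\{0,1,2\}$ be the number of models that have a local nonglobal minimizer on $B$. Then $\mathcal N(m)$ has at most $\nu+1$ components.*

*Proof.* Let $a_0=\min_Bm_1$ and define
$$v(a)=\min\{m_2(x)\mid x\in B,\ m_1(x)\le a\},\qquad a\ge a_0.$$
This function is nonincreasing and, by compactness, lower semicontinuous. Hence it is continuous from the right. Let $a_1$ be the smallest $a$ with $v(a)=\min_Bm_2$. Then $\mathcal N(m)$ is the graph of $v$ over
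$$A=\{a\in[a_0,a_1]\mid v(a')>v(a)\text{ for all }a'\in[a_0,a)\}.$$

Suppose $v(a')=v(a)$ with $a_0\le a'<a\le a_1$, and let $x$ attain $v(a')$. All points of $B$ near $x$ satisfy $m_1<a$ and therefore $m_2\ge m_2(x)$. Since $a'<a_1$, the point $x$ is a local nonglobal minimizer of $m_2$. By Lemma 2.1, at most one value of $v$ is repeated on $[a_0,a_1]$. Consequently $A$ is a union of at most two intervals. It is a single interval if $m_2$ has no local nonglobal minimizer.

Next suppose that $v$ is discontinuous at $a>a_0$, so that its left limit satisfies $v(a-)>v(a)$. Let $x$ attain $v(a)$. Every point of $B$ with $m_2<v(a-)$ has $m_1\ge a$. This applies to a neighborhood of $x$. Thus $m_1(x)=a$ and $x$ is a local nonglobal minimizer of $m_1$. By Lemma 2.1 there is at most one discontinuity.

Cutting $A$ immediately to the left of the discontinuity, if there is one, gives at most $\nu+1$ intervals. On each of them $v$ is continuous and has a connected graph. □

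In particular, there are at most two components if the cheap model is convex. The general bound is attained.

**Theorem 3.1** *It holds $C(n,2)=3$ for all $n\ge2$.*

*Proof.* By Lemma 3.1 and Remark 2.1, an example with $n=2$ suffices. Let
$$m_1(x)=(1-x_2)(2x_2-x_1),\qquad m_2(x)=(1+x_2)(-2x_2-x_1).$$
Then $m(0,-1)=(-4,0)$, $m(0,1)=(0,-4)$ and $m(1,0)=(-1,-1)$.

Let $x\in B$ satisfy $m_2(x)\le0$ and $x\neq(0,-1)$. Then $-2x_2\le x_1\le1$. This gives $0\le1-x_2\le3/2$ and $2x_2-x_1\ge-2$, hence $m_1(x)\ge-3$. Therefore $(-4,0)$ is nondominated and dominates every image point $y$ with $-4<y_1<-3$. Moreover, every image point with $y_1\le-4$ has $y_2\ge0$. By symmetry the same holds with the coordinates exchanged.

It follows that the closed sets
$$\{y\mid y_1\le-4\},\qquad\{y\mid y_2\le-4\},\qquad\{y\mid y\ge(-3,-3)\}$$
induce a partition of $\mathcal N(m)$. The first two parts are nonempty. The third contains every nondominated point $y\le(-1,-1)$, and such a point exists. □

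### 3.2 Three objectives

With a third objective there is no bound independent of the dimension, even if the only nonconvexity is one negative eigenvalue of the expensive model.

**Theorem 3.2** *For every $n$ there is a quadratic map $m:\mathbb R^n\to\mathbb R^3$ whose front has at least $\lceil n/2\rceil$ components, where the Hessian of $m_1$ has rank one, $m_2$ is linear and $m_3$ is strictly convex.*

*Proof.* Let $Q(x)=\sum_{i=1}^n i\,x_i^2$. For $j=1,\dots,n$, let $v^j$ be the normalization of the vector $(1/(i+j))_{i=1}^n$, and set $\xi_j=\mathbf 1^\top v^j>0$. For $x\in B$ with $\mathbf 1^\top x\ge\xi_j$, the Cauchy-Schwarz inequality gives
$$Q(x)+j\ \ge\ \sum_{i=1}^n(i+j)x_i^2\ \ge\ \xi_j^2\Big(\sum_{i=1}^n\frac1{i+j}\Big)^{-1}.$$
Equality holds throughout if and only if $x=v^j$. Hence $v^j$ is the unique minimizer of $Q$ on $\{x\in B\mid\mathbf 1^\top x\ge\xi_j\}$.

The vectors $v^j$ are linearly independent, since Cauchy matrices are nonsingular. By uniqueness of the minimizers, the numbers $\xi_j$ are distinct. Renumber so that $\xi_1<\dots<\xi_n$, choose $g$ with $g^\top v^j=(-1)^j$, and define
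$$m(x)=\big(-(\mathbf 1^\top x)^2,\ \ \mathbf 1^\top x,\ \ Q(x)+\varepsilon g^\top x\big),\qquad\varepsilon>0.$$

The inequalities $m_1(x)\le-\xi_j^2$ and $m_2(x)\le\xi_j$ hold exactly if $\mathbf 1^\top x=\xi_j$ or $\mathbf 1^\top x\le-\xi_j$. Let $V_j^+$ and $V_j^-$ be the minima of $m_3$ on these two parts of $B$, respectively. The front contains a point with second coordinate $\xi_j$ if and only if $V_j^+<V_j^-$.

As $\varepsilon\to0$, the corresponding minimizers tend to $v^j$ and $-v^j$. On both parts it holds $Q\ge Q(v^j)$, with equality at $\pm v^j$. Thus
$$V_j^\pm=Q(v^j)\pm(-1)^j\varepsilon+o(\varepsilon).$$
For small $\varepsilon$, the projection of $\mathcal N(m)$ to the second coordinate therefore contains $\xi_j$ exactly for odd $j$. It has at least $\lceil n/2\rceil$ components, and so has $\mathcal N(m)$. □

## 4 Upper bound

In this section $g=(g_1,\dots,g_p)$ is a quadratic map on $\mathbb R^n$ with $g_1$ strictly convex, and
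$$U=g(\mathbb R^n)+\mathbb R^p_+.$$
The minimum in
$$\tau(z)=\min_{x\in\mathbb R^n}\max_{i=1,\dots,p}\,(g_i(x)-z_i)$$
is attained. It depends continuously on $z$ and on the coefficients of $g$, because $g_1$ is coercive, locally uniformly in its coefficients. It holds $U=\{\tau\le0\}$ and $\tau(z+t\mathbf 1)=\tau(z)-t$. Hence $U$ is closed, and its boundary $\partial U=\{\tau=0\}$ is the graph of a continuous semialgebraic function over the hyperplane $\mathbf 1^\perp$.

**Lemma 4.1** *There is a nonzero polynomial $P$ of degree at most $D=p(2n+1)^{p-1}$ that vanishes on $\partial U$.*

*Proof.* Write $\nabla g_i(x)=H_ix+b_i$, and set $H(\lambda)=\sum_i\lambda_iH_i$ and $b(\lambda)=\sum_i\lambda_ib_i$. For $\emptyset\ne I\subseteq\{1,\dots,p\}$, let $\Lambda_I$ be the simplex of all $\lambda\ge0$ with sum one and support in $I$. By the optimality condition for $\tau$, for every $z\in\partial U$ there are $I$, $\lambda\in\Lambda_I$ and $x$ with
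$$H(\lambda)x+b(\lambda)=0,\qquad z_i=g_i(x)\ \text{ for all } i\in I.\tag{1}$$

*Step 1: Singular matrices are generically negligible.* Assume that all $H_i$ are nonsingular. The zeros of $\det H(\lambda)$ in $\Lambda_I$ then form a set of dimension at most $|I|-2$, which is empty for $|I|=1$. For fixed $(\lambda,x)$, the first equation in (1) imposes $n$ independent affine conditions on $b=(b_1,\dots,b_p)\in\mathbb R^{pn}$. Hence its solutions $(b,\lambda,x)$ with $\det H(\lambda)=0$ form a semialgebraic set of dimension at most $pn+|I|-2$.

For all $b$ outside a set of lower dimension, the fiber over $b$ has dimension at most $|I|-2$ for every $I$. Fix such a $b$. The points $z$ that satisfy (1) with singular $H(\lambda)$ form a set of dimension at most $(|I|-2)+(p-|I|)=p-2$. Therefore a dense subset of $\partial U$ satisfies (1) with nonsingular $H(\lambda)$.

*Step 2: Elimination.* Fix $I$ and let $k=|I|$. For $x(\lambda)=-H(\lambda)^{-1}b(\lambda)$, Cramer's rule shows that $(\det H(\lambda))^2g_i(x(\lambda))$ is a polynomial of degree at most $2n$ in the $k-1$ coordinates of $\Lambda_I$. So the linear map
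$$R\mapsto(\det H(\lambda))^{2d}\,R\big((g_i(x(\lambda)))_{i\in I}\big)$$
sends polynomials of degree at most $d$ in $k$ variables to polynomials of degree at most $2nd$ in $k-1$ variables. For $d=k(2n)^{k-1}$ it holds
$$\binom{2nd+k-1}{k-1}\le(2n)^{k-1}\binom{d+k-1}{k-1}<\binom{d+k}{k}.$$
Hence the kernel contains some $R_I\ne0$. The product of all $R_I$, each in the variables $(z_i)_{i\in I}$, vanishes on a dense subset of $\partial U$ and thus on $\partial U$. Its degree is at most $\sum_k\binom pk k(2n)^{k-1}=D$.

*Step 3: Arbitrary data.* Approximate $g$ by maps as in Step 1, with functions $\tau^j$ and polynomials $P^j$. Normalize the coefficient vector of each $P^j$ to length one. A subsequence converges to some $P\ne0$. For $z\in\partial U$ we have $P^j(z+\tau^j(z)\mathbf 1)=0$ and $\tau^j(z)\to0$. Hence $P(z)=0$. □

The front lies in such a boundary and need not be closed. We therefore need a way to follow membership in $U$ within the zero set of $P$. Choose a vector $e>0$ at which the homogeneous part of highest degree of $P$ does not vanish, and expand
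$$P(z+te)=\sum_{j=0}^DP_j(z)\,t^j.$$
For every $z$, some coefficient is nonzero. Let $\operatorname{ord}(z)$ be the smallest $j$ with $P_j(z)\ne0$.

**Lemma 4.2** *A continuous path $z:[0,1]\to\mathbb R^p$ on which $\operatorname{ord}$ is constant lies either in $U$ or in its complement.*

*Proof.* By compactness there is $t_0>0$ with $P(z(\theta)+te)\ne0$ for all $\theta\in[0,1]$ and $t\in(0,t_0]$. The points $z(\theta)+te$ form a connected set that misses $\partial U$, so this set lies in $U$ or in its complement. Since $U$ is closed and $U+\mathbb R^p_+=U$, we have $z(\theta)\in U$ if and only if $z(\theta)+te\in U$ for all $t\in(0,t_0]$. □

**Theorem 4.1** *For all $n,q\ge1$ it holds*
$$C(n,q)\le\big(4(q+2)(2n+1)^{q+1}+1\big)^{q+4}.$$

*Proof.* Apply the above with $p=q+2$ and $g(x)=(\|x\|^2,\,m(x),\,\mathbf 1^\top m(x))$. For $y\in\mathbb R^q$ set $z(y,\delta)=(1,\,y,\,\mathbf 1^\top y-\delta)$. Then
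$$y\in\mathcal N(m)\iff z(y,0)\in U\ \text{ and }\ z(y,\delta)\notin U\text{ for all sufficiently small }\delta>0.\tag{2}$$

Expand $P_j(z(y,\delta))=\sum_lP_{jl}(y)\delta^l$. Assign to $y$ the triple $(j_0,j,l)$, where $j_0=\operatorname{ord}(z(y,0))$ and $(j,l)$ is the lexicographically smallest pair with $P_{jl}(y)\ne0$. This partitions $\mathbb R^q$ into at most $(D+1)^3$ semialgebraic sets $S$.

Let $y(\theta)$, $\theta\in[0,1]$, be a path in one such set. Then $\operatorname{ord}(z(y(\theta),0))=j_0$ for all $\theta$. By compactness there is $\delta_0>0$ such that $\operatorname{ord}(z(y(\theta),\delta))=j$ for all $\theta$ and all $\delta\in(0,\delta_0]$. By Lemma 4.2 and (2), the path lies in $\mathcal N(m)$ or in its complement. Components of semialgebraic sets are path-connected. Hence $\mathcal N(m)$ is a union of components of the sets $S$.

Each $S$ is described by equations of degree at most $D$ and by the condition $P_{j_00}(y)P_{jl}(y)\ne0$. Replacing this condition by $w\,P_{j_00}(y)P_{jl}(y)=1$, with a new variable $w$, gives a homeomorphic zero set in $\mathbb R^{q+1}$. By Lemma 2.2 it has at most $(2D+1)(4D+1)^q$ components. The total number is at most $(4D+1)^{q+4}$, where $D=(q+2)(2n+1)^{q+1}$. □

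## 5 Lower bound

We first construct several quadratic maps whose images together dominate the walls of a fine grid, but not the centers of its cells. Three further objectives then combine these maps into a single trust region subproblem.

### 5.1 Construction of a grid

The first lemma describes $\mu^d$ integers by means of $d+3$ quadratic functions. The description tolerates small changes in the values of $d+2$ of them, so that these values can later serve as coordinates of the grid.

**Lemma 5.1** *Let $d\ge1$ and $\mu\ge2$ be integers and let $n_0=d^2\mu+2d+2$. There exist a closed ball $E\subset\mathbb R^{n_0}$, a quadratic map $G:\mathbb R^{n_0}\to\mathbb R^{d+2}$, a quadratic function $\Psi$, an affine function $\ell$ and constants $\gamma\ge2\rho>0$ with the following properties.*

*(i) If $z\in E$, $\|G(z)\|_\infty\le\gamma$ and $\Psi(z)\le\gamma$, then $\operatorname{dist}(\ell(z),\mathbb Z)<1/4$.*

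*(ii) For every $j\in\{0,\dots,\mu^d-1\}$ and every $a$ with $\|a\|_\infty\le\rho$, there is $z\in E$ with $G(z)=a$, $\ell(z)=j$ and $\Psi(z)<\gamma$.*

*Proof.* Take variables $y\in\mathbb R^d$ and $v^{ik}\in\mathbb R^d$ for $1\le i\le d$ and $1\le k\le\mu$. Define affine functions of $v$ by
$$s_{i0}=1,\qquad s_{ik}=(v^{ik})_i-k\,s_{i,k-1},$$
and set
$$S(y,v)=\sum_{i,k}\|v^{ik}-s_{i,k-1}\,y\|^2+\sum_is_{i\mu}^2.$$
If the first sum vanishes, then $v$ is determined by $y$ and $s_{i\mu}=\prod_{k=1}^\mu(y_i-k)$. So $S$ has exactly one zero for each $y\in\{1,\dots,\mu\}^d$, and no others.

With further variables $w\in\mathbb R^d$ and $\alpha,\alpha'\in\mathbb R$, let $z=(y,v,w,\alpha,\alpha')$ and
$$\begin{aligned}
G(z)&=\Big(\sum_{i,k}s_{i,k-1}v^{ik}-w,\ \ \sum_{i,k}s_{i,k-1}^2-\alpha,\ \ \|y\|^2-\alpha'\Big),\\
\Psi(z)&=\sum_{i,k}\|v^{ik}\|^2-2y^\top w+\alpha\alpha'+\sum_is_{i\mu}^2,\\
\ell(z)&=\sum_i(y_i-1)\mu^{i-1}.
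\end{aligned}$$
Both $G$ and $\Psi$ are quadratic, and $G(z)=0$ implies $\Psi(z)=S(y,v)$.

For every zero $(y,v)$ of $S$ and every $a$, the equation $G(z)=a$ determines $(w,\alpha,\alpha')$ as a continuous function of $a$. Let $E$ be a ball that contains all points obtained in this way with $\|a\|_\infty\le1$.

If (i) failed for every $\gamma>0$, compactness would give $z\in E$ with $G(z)=0$, $\Psi(z)\le0$ and $\ell(z)\notin\mathbb Z$. This is impossible, since then $S(y,v)=0$. So fix $\gamma$ as in (i). At the zeros of $S$, the function $\ell$ takes all values $0,\dots,\mu^d-1$, and $\Psi=0$ for $a=0$. By continuity, (ii) holds for sufficiently small $\rho\le\min\{1,\gamma/2\}$. □

Let $H_p=\{y\in\mathbb R^p\mid\mathbf 1^\top y=0\}$. No point of this hyperplane dominates another one.

**Definition 5.1** *A set $Z\subset\mathbb R^p$ encloses $M$ cells if there are pairwise disjoint, bounded, relatively open sets $O_1,\dots,O_M\subset H_p$ and points $h^i\in O_i$ such that for every $i$:*

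*(a) for every point $y$ of the relative boundary of $O_i$ there is $y'\in Z$ with $y'<y$;*

*(b) no $y'\in Z$ satisfies $y'\le h^i$.*

**Lemma 5.2** *In the setting of Lemma 5.1, there are quadratic maps $F^1,\dots,F^{d+3}:\mathbb R^{n_0}\to\mathbb R^{d+4}$ such that $\bigcup_lF^l(E)$ encloses $(\mu^d-1)^{d+3}$ cells.*

*Proof.* Define the positive constants
$$\eta=\frac{\rho}{\mu^d},\qquad\Gamma=\max_{z\in E}\,(\gamma-\Psi(z)),\qquad\kappa=\frac{\eta}{4(d+3)\Gamma}.$$
Let $A^l(z)\in\mathbb R^{d+3}$ arise from $G(z)$ by inserting $\eta\,\ell(z)$ as the $l$-th coordinate. With the linear bijection $\iota:\mathbb R^{d+3}\to H_{d+4}$, $\iota(a)=(a,-\mathbf 1^\top a)$, set
$$F^l(z)=\iota(A^l(z))+\kappa\,(\Psi(z)-\gamma)\,\mathbf 1.$$
The cells are the images under $\iota$ of the open cubes
$$\prod_{l=1}^{d+3}\big(\eta(j_l-1),\,\eta j_l\big),\qquad j_l\in\{1,\dots,\mu^d-1\}.$$

A boundary point $a$ of such a cube satisfies $\|a\|_\infty\le\rho$ and has a coordinate $a_l=\eta j$ with $j\in\{0,\dots,\mu^d-1\}$. Lemma 5.1(ii) gives $z\in E$ with $A^l(z)=a$ and $\Psi(z)<\gamma$. Then $F^l(z)<\iota(a)$, which proves (a).

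For (b), let $h$ be the center of a cube and suppose $F^l(z)\le\iota(h)$ for some $z\in E$. Summing the coordinates yields $\Psi(z)\le\gamma$. The coordinates of $\iota(A^l(z)-h)$ are at most $\kappa\Gamma$ and have sum zero, so
$$\|A^l(z)-h\|_\infty\le(d+3)\kappa\Gamma=\eta/4.$$
Hence $\|G(z)\|_\infty\le2\rho\le\gamma$, and $\ell(z)$ is within $1/4$ of $h_l/\eta\in\frac12+\mathbb Z$. This contradicts Lemma 5.1(i). □

### 5.2 Combining the maps

The next lemma turns enclosed cells into components of a front. Each map $F^l$ receives its own block of variables, and a further block parametrizes a disc in $H_p$. Two new objectives are simultaneously small only near points at which a single block is nonzero. A third new objective distinguishes the disc from the other blocks. Finally, two scalar blocks dominate the ends of the trade-off between the first two new objectives, along which the pieces could otherwise be joined.

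**Lemma 5.3** *Let $E\subset\mathbb R^{n_0}$ be a closed ball and let $F^1,\dots,F^L:\mathbb R^{n_0}\to\mathbb R^p$ be quadratic maps such that $Z=\bigcup_lF^l(E)$ encloses $M$ cells. Let $n=L(n_0+1)+p+4$. Then there is a quadratic map $m:\mathbb R^n\to\mathbb R^{p+3}$, with $m_2,\dots,m_{p+3}$ strictly convex, such that at least $M$ components of $\mathcal N(m)$ are contained in $\{y\mid y<m(0)\}$.*

*Proof.* *Step 1: The blocks.* We may assume that $E$ is the unit ball. After adding a variable on which $F^l$ does not depend, $F^l(E)$ is the image of the unit sphere of $\mathbb R^{n_0+1}$. Denote the argument of $F^l$ by $\zeta^l$.

We add three blocks with indices $0$, $+$ and $-$. Let $\pi$ be the orthogonal projection onto $H_p$, and let $R>0$ be such that all cells lie in the ball of radius $R$ about the origin. Set
$$F^0(\zeta^0)=R\,\pi(\zeta^0)\ \text{ for }\zeta^0\in\mathbb R^p,\qquad F^\pm(\zeta^\pm)=-(R+1)\mathbf 1\ \text{ for }\zeta^\pm\in\mathbb R.$$
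From now on $l$ ranges over $\{0,+,-,1,\dots,L\}$. Adding $(\|\zeta^l\|^2-1)F^l(0)$ to $F^l$ does not change it on the unit sphere, so we may assume $F^l(0)=0$ for all $l$.

To each block we assign a number $\sigma_l$ and a vector $c^l\in\mathbb R^2$:

| $l$ | $\sigma_l$ | $c^l$ |
|---|---|---|
| $0$ | $0$ | $(0,0)$ |
| $+$ | $1/2$ | $(-4,2)$ |
| $-$ | $-1/2$ | $(2,-4)$ |
| $1,\dots,L$ | distinct numbers in $(0,1/2)$ | $(-4,-4)$ |

The variable is $x=(\xi,t,(\zeta^l)_l)\in\mathbb R^n$, with $\xi,t\in\mathbb R$. Write $\nu_l=\|\zeta^l\|^2$ and
$$\Delta(x)=2-\xi^2-t^2-\sum_l(1-\sigma_l^2)\nu_l,\qquad\Theta(x)=3(\xi-1)^2-\Delta(x).$$
The function $\Theta$ is strictly convex and $\Theta(0)=1$. As trust region we use the ellipsoid $X=\{\Delta\ge0\}$, which a linear change of variables turns into $B$.

We call $x$ *pure of type $l$* if $\xi=1$, $t=\sigma_l$, $\nu_l=1$ and all other blocks vanish. At pure points $\Delta=\Theta=0$.

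*Step 2: Two functions that select the pure points.* Define
$$\chi(\sigma)=\begin{pmatrix}2\sigma^2+2\sigma-1\\2\sigma^2-2\sigma-1\end{pmatrix},\qquad\beta(s)=\frac12\begin{pmatrix}1-s+s^2\\1+s+s^2\end{pmatrix}\ge\frac38\,\mathbf 1.$$
Expanding gives
$$\beta(s)^\top\chi(\sigma)=(\sigma-s)^2-(1+2s^2)(1-\sigma^2),\qquad3\beta_1(s)-\beta_2(s)=(1-s)^2.\tag{3}$$
On $X$ we have $|\xi|\le\sqrt2$, so $s=s(x)=t/(2-\xi)$ is continuous there. For $K>0$ let
$$w(x)=\sum_l\nu_l\,\chi(\sigma_l)-(2-\xi)^2\chi(s)+K\begin{pmatrix}3\Delta\\\Theta\end{pmatrix}.$$
The denominators cancel, so $w$ is a quadratic map. It vanishes at pure points, and $w(0)>0$. From (3) and
$$(2-\xi)^2-t^2-\sum_l(1-\sigma_l^2)\nu_l=\Delta+2(\xi-1)^2$$
we obtain
$$\begin{aligned}\beta(s)^\top w(x)={}&\sum_l\nu_l(\sigma_l-s)^2+(1+2s^2)\big(\Delta+2(\xi-1)^2\big)\\&+K(1-s)^2\Delta+3K\beta_2(s)(\xi-1)^2.\end{aligned}\tag{4}$$
All terms on the right are nonnegative on $X$.

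Suppose $x\in X$ and $w(x)\le0$. Then (4) implies $w(x)=0$, $\xi=1$, $\Delta=0$, and $\nu_l=0$ whenever $\sigma_l\ne s=t$. If all $\nu_l$ vanished, we would get $\chi(s)=0$, but $\chi$ has no zero. So $t=\sigma_l$ for exactly one $l$, and $\Delta=0$ gives $\nu_l=1$. Thus $x$ is pure.

*Step 3: The objectives.* For $\varepsilon>0$ define $m^\varepsilon=(b^\varepsilon,Y,u):\mathbb R^n\to\mathbb R^2\times\mathbb R^p\times\mathbb R$ by
$$b^\varepsilon=\frac w\varepsilon+\sum_l\nu_lc^l,\qquad Y=\sum_lF^l(\zeta^l)+K\Theta\,\mathbf 1,\qquad u=\nu_0+K\Theta.$$
Fix $K>R+1$ so large that $w_2$, $u$ and all components of $Y$ are strictly convex. For small $\varepsilon$, all objectives except the first are then strictly convex. At a pure point of type $l$ the value is
$$m^\varepsilon(x)=\big(c^l,\,F^l(\zeta^l),\,\nu_0\big),\tag{5}$$
which does not depend on $\varepsilon$.

We will repeatedly use the following observation. Let $\varepsilon_j\to0$ and $x^j\in X$ with $b^{\varepsilon_j}(x^j)\le(3,3)$. Then, along a subsequence, $x^j$ converges to a pure point $\bar x$ of some type $l$, and $b^{\varepsilon_j}(x^j)$ converges to a vector $\bar b$ with
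$$\beta(\sigma_l)^\top\bar b\ge\beta(\sigma_l)^\top c^l.\tag{6}$$
Indeed, every accumulation point satisfies $w\le0$ and is pure by Step 2. By (4) it holds $\beta(s)^\top b^\varepsilon\ge\sum_l\nu_l\,\beta(s)^\top c^l$ on $X$. Since $\beta(s)$ is bounded on $X$ and at least $\frac38\mathbf 1$, the vectors $b^{\varepsilon_j}(x^j)$ are also bounded from below. Passing to the limit gives (6).

Consider the pairwise disjoint open sets
$$\Omega_i=\{(b,y,u)\mid b<(3,3),\ \pi(y)\in O_i,\ u>1/2\},\qquad i=1,\dots,M.$$

*Step 4: For small $\varepsilon$, the front does not meet $\partial\Omega_i$.* Otherwise there are $\varepsilon_j\to0$ and nondominated points $m^{\varepsilon_j}(x^j)\in\partial\Omega_i$. Apply the observation. Since $u(x^j)\ge1/2$, the limit has type $0$. Hence the values converge to $(\bar b,\bar y,1)$, where $\bar y\in H_p$ lies in the closure of $O_i$. By (6) we have $\bar b_1+\bar b_2\ge0$, and so $\bar b\ge(-3,-3)$.

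The limit belongs to $\partial\Omega_i$, which leaves three cases.

- If $\bar y$ is in the relative boundary of $O_i$, take a pure point of a type in $\{1,\dots,L\}$ with $Y<\bar y$. It exists by Definition 5.1(a).
- If $\bar b_1=3$, take a pure point of type $-$.
- If $\bar b_2=3$, take a pure point of type $+$.

In each case the value (5) of the chosen point is strictly smaller than $(\bar b,\bar y,1)$ in every coordinate. It dominates $m^{\varepsilon_j}(x^j)$ for large $j$, a contradiction.

*Step 5: For small $\varepsilon$, the front meets $\Omega_i$.* The point $((0,0),h^i,1)$ is the value of a pure point of type $0$. It suffices to show that every image point less than or equal to it lies in $\Omega_i$, since one of these points is nondominated.

If this fails for a sequence $\varepsilon_j\to0$, apply the observation to a sequence of counterexamples. Then $\bar b\le0$ and $Y(\bar x)\le h^i$. The types $\pm$ are excluded by (6), because $\beta(\sigma_\pm)^\top c^\pm=1/4>0$. The types $1,\dots,L$ are excluded by Definition 5.1(b). So $\bar x$ has type $0$. Then $Y(\bar x)\in H_p$, which forces $Y(\bar x)=h^i$, and $u(\bar x)=1$. The limit of the values lies in the open set $\Omega_i$, a contradiction.

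*Step 6: Conclusion.* By Steps 4 and 5, for small $\varepsilon$ each of the $M$ disjoint sets $\mathcal N(m^\varepsilon)\cap\Omega_i$ is nonempty, open and closed in the front. Hence each contains a component.

It remains to compare these sets with $m^\varepsilon(0)=(w(0)/\varepsilon,\,K\mathbf 1,\,K)$. By the observation, every sequence of image points in $\Omega_i$ with $\varepsilon_j\to0$ has a subsequence converging to some $(\bar b,\bar y,1)$ with $\bar b\le(3,3)$ and $\|\bar y\|\le R$. Since $w(0)>0$ and $K>R+1$, all image points in $\Omega_i$ are strictly smaller than $m^\varepsilon(0)$ for small $\varepsilon$. □

### 5.3 The growth exponent

We can now state the main result.

**Theorem 5.1** *Let $q\ge8$ and $n\ge2q^3$. There is a quadratic map $m:\mathbb R^n\to\mathbb R^q$, with $m_2,\dots,m_q$ strictly convex, such that at least*
$$\big(\lfloor n/q^3\rfloor^{\,q-7}-1\big)^{q-4}$$
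*components of $\mathcal N(m)$ consist of points $y<m(0)$. In particular, for every fixed $q\ge8$,*
$$q^2-11q+28\ \le\ \liminf_{n\to\infty}\frac{\log C(n,q)}{\log n}\ \le\ \limsup_{n\to\infty}\frac{\log C(n,q)}{\log n}\ \le\ q^2+5q+4.$$

*Proof.* Apply Lemma 5.2 with $d=q-7$ and $\mu=\lfloor n/q^3\rfloor\ge2$. Then apply Lemma 5.3 with $L=d+3$ and $p=d+4$. This gives $p+3=q$ objectives and the stated number of components. The number of variables is
$$(d+3)(d^2\mu+2d+3)+d+8\le(d+7)^3\mu\le n,$$
and it can be raised to $n$ by Remark 2.1. The upper estimate for the exponent follows from Theorem 4.1. □

**Remark 5.1** *All points of these components improve every model value strictly, and each of them results from (PS) for a suitable direction $r>0$. A procedure that returns one point per scalarization needs at least as many scalarizations as there are components in order to visit them all. For $q\ge9$ we have $(q-4)(q-7)>q$, so this number grows faster in $n$ than the number of critical points of one generic scalarization.*

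## 6 Conclusions

We have studied how many components the Pareto front of $q$ quadratic models on a Euclidean trust region can have. For two objectives the maximum is three in every dimension $n\ge2$, and there are at most two components if the cheap model is convex. This bound has no analogue for more objectives. With three objectives the number is unbounded in $n$, and in general its growth exponent is $q^2+O(q)$. Convexity of all cheap models does not change the leading term, so a single nonconvex interpolation model is enough to produce this growth.

These are worst-case statements. The examples use several small parameters, and we make no claim about the size of the gaps or about typical models. The exact exponent for each $q\ge3$ remains open. The first case to settle is the order of $C(n,3)$.
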